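# The exact moment condition for $L_1$-consistency of Dirichlet mixtures in multivariate Bayesian density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the usual base measures, the Kullback–Leibler support of a Dirichlet location mixture of normal densities contains no density of infinite variance, so Schwartz's theory does not apply to such densities. We find the exact moment condition for posterior consistency, for every base measure of full support and every prior on the common covariance matrix that allows arbitrarily small matrices. Let $\psi$ be minus the logarithm of the base measure smoothed by a normal kernel. The posterior is $L_1$-consistent at every density of finite entropy under which $\psi$ is integrable, and no weaker moment condition on the norm of the observations ensures even weak consistency. For a Student base measure, a logarithmic moment is therefore enough. For the normal base measure with an inverse Wishart prior, we characterize the individual densities of finite entropy at which consistency holds. It holds in probability if and only if $t^2\Pr(\|X\|>t)\to0$, and almost surely if and only if the variance is finite. At the Cauchy density this posterior moves to the largest possible $L_1$-distance from the truth. A hyperprior on the scale of the base measure repairs the failure.

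*AMS subject classifications:* 62G07, 62G20.

*Keywords:* Posterior consistency; Dirichlet process; Mixture; Heavy tails; Kullback–Leibler property; Multivariate density estimation.

## 1. Introduction

Dirichlet mixtures of normal densities, which go back to Lo [13], are among the most widely used priors for density estimation. In a location mixture all components share one covariance matrix. A few remote observations can therefore change the amount of smoothing everywhere. We determine how heavy the tails of the true density can be before this effect destroys consistency.

Let $\phi_d(x,\Sigma)$ be the $N(0,\Sigma)$ density on $\mathbb R^d$, and let $\lambda_1(\Sigma)\le\dots\le\lambda_d(\Sigma)$ be the eigenvalues of $\Sigma$. The prior $\Pi$ is the law of
$$f_{\Sigma,P}(x)=\int\phi_d(x-\theta,\Sigma)\,dP(\theta),\qquad(\Sigma,P)\sim\mu\times\mathcal D_\alpha. \tag{1}$$
Here $\mu$ is a distribution on the positive definite matrices, and $\mathcal D_\alpha$ is the Dirichlet process with base measure $\alpha$. Put $a=\alpha(\mathbb R^d)$ and $\bar\alpha=\alpha/a$. The main theorem uses only two support conditions on the prior:

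- **(A1)** $\alpha$ charges every nonempty open set;
- **(A2)** $\mu\{\lambda_d(\Sigma)<h\}>0$ for every $h>0$.

The observations $\mathbb X_n=(X_1,\dots,X_n)$ are independent copies of a vector $X$ with density $f_0$ and law $F_0$. The symbols $\Pr$ and $E$ refer to this sampling. We write
$$T(t)=\Pr(\|X\|>t),\qquad M_n=\max_{i\le n}\|X_i\|.$$
Apart from its tails, our only assumption on $f_0$ is the following one, which holds for all bounded densities:

- **(B)** $\int f_0\log^+f_0<\infty$.

The posterior is $L_1$-consistent at $f_0$, almost surely (a.s.) or in probability, if $\Pi(\|f-f_0\|_1>\epsilon\mid\mathbb X_n)\to0$ in that sense for every $\epsilon>0$. Weak consistency is defined in the same way with weak neighborhoods, and it follows from $L_1$-consistency. The law with density $f$ is denoted by $F$, and $B(x,r)$ is an open ball. For $z\in\mathbb Z^d$ we put $Q_z=z+[0,1)^d$. Positive constants $c,C$ may change from line to line.

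On the real line, $L_1$-consistency of (1) was established by Ghosal et al. [8] and refined by Lijoi et al. [12]. The multivariate result is Theorem 3 of Wu and Ghosal [19]. It requires $f_0$ to be positive, bounded and locally regular, with finite entropy and a moment of order greater than two. It also requires $\Sigma$ to be bounded, small eigenvalues to have exponentially small prior probability, and the density of $\alpha$ to obey a lower bound. Shen et al. [17] removed the bound on $\Sigma$ and obtained rates at smooth, light-tailed densities. Canale and De Blasi [3] treated location-scale mixtures under the same conditions on $f_0$ as in [19]. For $d=1$, Bariletto and Walker [1] recently showed that the Kullback–Leibler (KL) property and a logarithmic moment suffice under conjugate specifications, with mixing priors more general than the Dirichlet process. Tokdar [18] reached heavy-tailed densities on the line by mixing over the scale as well. Li et al. [11] studied the different question of consistency for the tail index.

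These density estimation results rest on the KL property of Schwartz [15]. For the model (1), that property fails at every density of infinite variance as soon as $\alpha$ has a second moment. Its failure does not decide whether the posterior is consistent. We show that the relevant quantity is
$$\psi(x)=-\log\int e^{-\|x-\theta\|^2/2}\,d\bar\alpha(\theta).$$
A moment condition $Eg(\|X\|)<\infty$ guarantees consistency if and only if $\psi(x)\le C\{1+g(\|x\|)\}$. In particular:

| Base measure | Weakest sufficient moment condition |
|---|---|
| Student | $E\log(1+\lVert X\rVert)<\infty$ |
| Density proportional to $e^{-\lVert\theta\rVert^\gamma}$, $0<\gamma<2$ | $E\lVert X\rVert^\gamma<\infty$ |
| Normal or lighter tails | $E\lVert X\rVert^2<\infty$ |

For sufficiency we let remote observations form clusters of their own, and bound the resulting loss of marginal likelihood. For necessity we exhibit pairs of remote observations that are best explained by one cluster with an inflated $\Sigma$.

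Section 2 reduces $L_1$-consistency to a lower bound on the marginal likelihood. Section 3 proves that bound without the KL property. Section 4 contains the main result, Theorem 3, followed by the characterization for the normal base measure, Theorem 4, and examples. Two auxiliary lemmas are proved in the Appendix.

## 2. $L_1$-consistency

For $\mathbf x=(x_1,\dots,x_n)$ and a set $S$ of matrices, define
$$m(\mathbf x\mid\Sigma)=\int\prod_{i=1}^nf_{\Sigma,P}(x_i)\,d\mathcal D_\alpha(P),\qquad m(\mathbf x;S)=\int_Sm(\mathbf x\mid\Sigma)\,d\mu(\Sigma).$$
We write $m(\mathbf x)$ when $S$ is the whole space, and put $D_n=m(\mathbb X_n)/\prod_{i=1}^nf_0(X_i)$. The hypothesis below is a merging condition of the kind used by Barron [2].

**Theorem 1.** *Let $\alpha$, $\mu$ and $f_0$ be arbitrary. If*
$$n^{-1}\log^+(1/D_n)\to0 \tag{2}$$
*a.s. or in probability, then the posterior is $L_1$-consistent at $f_0$ in the same sense.*

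**Proof.** Fix $\epsilon\in(0,2)$ and put $\eta=\epsilon/16$. Take $\delta$, $k_n=\lfloor\delta n/\log(n+1)\rfloor$ and the tests $\varphi_n$ from Lemma 5 of the Appendix.

As in [17], we truncate the stick-breaking series $P=\sum_jw_j\delta_{\theta_j}$ of Sethuraman [16]. The variable $-\log\sum_{j>k}w_j$ is gamma distributed with shape $k$ and rate $a$. Hence, for large $n$,
$$\Pi\Big(\sum_{j>k_n}w_j>\eta\Big)\le\frac{\{a\log(1/\eta)\}^{k_n}}{k_n!}\le e^{-\delta n/2}.$$
Let $J_n=\int_{\|f-f_0\|_1>\epsilon}\prod_i(f/f_0)(X_i)\,d\Pi(f)$. Fubini's theorem and Lemma 5 give
$$E\{(1-\varphi_n)J_n\}\le e^{-2n\eta^2}+e^{-\delta n/2},\qquad\sum_nE\varphi_n<\infty.$$
By Markov's inequality and the Borel–Cantelli lemma, there is a $c>0$ such that a.s. $J_n\le e^{-cn}$ for all large $n$. The result follows because $\Pi(\|f-f_0\|_1>\epsilon\mid\mathbb X_n)=J_n/D_n$. $\square$

**Remark 1.** The proof uses only the law of the weights $w_j$. It remains valid when $\bar\alpha$ has a hyperprior and $a$ is fixed.

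## 3. Beyond the Kullback–Leibler property

Suppose that $\int\|\theta\|^2d\alpha<\infty$. In the stick-breaking series, a.s. $\|\theta_j\|^2=o(j)$, while $w_j$ decreases exponentially fast. Hence $\Pi$-almost every $f$ satisfies $\int e^{c\|x\|^2}f(x)\,dx<\infty$ for some $c>0$. By Jensen's inequality,
$$cE\|X\|^2\le\int f_0\log(f_0/f)+\log\int e^{c\|x\|^2}f(x)\,dx.$$
A density of infinite variance therefore has infinite KL divergence from almost every $f$. The thin tails of $P$ were studied by Doss and Sellke [7], and Nguyen [14] gives this argument for finite mixtures. Nevertheless, (2) can hold.

**Theorem 2.** *Assume (A1), (A2) and (B).*

*(a) If $E\psi(X)<\infty$, then (2) holds a.s.*

*(b) If $\bar\alpha$ is normal and $t^2T(t)\to0$ as $t\to\infty$, then (2) holds in probability.*

We begin with some properties of $\psi$. Put $\psi_s(x)=-\log\int e^{-\|x-\theta\|^2/(2s)}d\bar\alpha(\theta)$. This function is continuous, nonnegative and nonincreasing in $s$. Jensen's inequality gives $\psi_{s/b}\le b\psi_s$ for $b>1$, so $\psi_s$ lies between two constant multiples of $\psi$. Since $\|y-\theta\|^2\le b\|x-\theta\|^2+\frac b{b-1}\|x-y\|^2$, we also have
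$$\psi_s(y)\le b\,\psi_s(x)+\frac{b\,\|x-y\|^2}{2s(b-1)},\qquad b>1. \tag{3}$$
In particular, $\psi(x)\le2\psi(0)+\|x\|^2$. Moreover,
$$e^{-1/2}\bar\alpha(B(x,1))\le e^{-\psi(x)}\le\bar\alpha\{\|\theta\|>\|x\|/2\}+e^{-\|x\|^2/8}.$$
Thus $\psi(x)\to\infty$ as $\|x\|\to\infty$. Its order at infinity is $\log\|x\|$, $\|x\|^\gamma$ and $\|x\|^2$ in the three rows of the table.

Let $(a)_n=a(a+1)\cdots(a+n-1)$. The partition formula of Lo [13] states that
$$(a)_n\,m(\mathbf x\mid\Sigma)=\sum_\pi\prod_{G\in\pi}(|G|-1)!\int\prod_{i\in G}\phi_d(x_i-\theta,\Sigma)\,d\alpha(\theta), \tag{4}$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$. Given a set of indices $I$, keep only the partitions whose blocks lie in $I$ or in $I^c$. Since $(a)_j/j!$ is of order $(j+1)^{a-1}$, we obtain
$$m(\mathbf x\mid\Sigma)\ge(n+1)^{-C}\binom n{|I|}^{-1}m(\mathbf x_I\mid\Sigma)\,m(\mathbf x_{I^c}\mid\Sigma). \tag{5}$$
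Here $C$ depends only on $a$, and an empty sample has marginal likelihood one.

The next lemma is deterministic. Its second part uses the quantity
$$W(\mathbf x)=\sup_{r>0}r^2\,\#\{i:\|x_i\|>r\}\le\sum_i\|x_i\|^2.$$

**Lemma 1.** *Assume (A1), and let $K$ be a compact set of positive definite matrices. There is a $C$ such that, for all $n$, $\mathbf x$ and $\Sigma\in K$:*

*(i) $-\log m(\mathbf x\mid\Sigma)\le C\sum_{i=1}^n\{1+\psi(x_i)\}$;*

*(ii) if $\bar\alpha$ is normal, $-\log m(\mathbf x\mid\Sigma)\le C\{n+W(\mathbf x)\}$.*

**Proof.** Choose labels $z_1,\dots,z_n\in\mathbb Z^d$. Let $Z$ be the set of their distinct values, and let $n_z$ be the multiplicities. In (4), keep only the partition defined by the labels, and restrict the integral for the block labeled $z$ to $Q_z$.

We have $(a)_n\le n!\max(1,a)^n$ and $(n_z-1)!\ge2^{-n_z}n_z!$. For any probability vector $(p_z)$, the multinomial theorem gives $\prod_zn_z!/n!\ge\prod_ip_{z_i}$. Therefore
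$$-\log m(\mathbf x\mid\Sigma)\le C\sum_i(1+\|x_i-z_i\|^2)+\sum_i\log\frac1{p_{z_i}}+\sum_{z\in Z}\log\frac1{\bar\alpha(Q_z)}, \tag{6}$$
where $C$ depends only on $a$, $d$ and $K$.

(i) For $\theta\in Q_z$ we have $\|x-\theta\|^2\ge\|x-z\|^2/2-d$. Hence
$$e^{-\psi(x)}\le e^{d/2}\sum_z\bar\alpha(Q_z)e^{-\|x-z\|^2/4}\le C\max_z\bar\alpha(Q_z)e^{-\|x-z\|^2/8}.$$
Let $z_i$ attain this maximum for $x=x_i$, and apply (6) with $p_z=\bar\alpha(Q_z)$.

(ii) We balance the first and last sums in (6) on each dyadic shell, as is customary in quantization theory [9]. Give the label $0$ to the points with $\|x_i\|\le1$.

For $j\ge0$, let $N_j$ be the number of points with $2^j<\|x_i\|\le2^{j+1}$, and write $W=W(\mathbf x)$. Then $N_j\le4^{-j}W$, so $u_j=4^j/W\le1$ for every occupied shell. Put $h_j=\lceil2^ju_j^{1/(d+2)}\rceil$. Label each point of the shell by rounding its coordinates toward zero to multiples of $h_j$.

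The squared rounding errors in this shell sum to at most
$$dN_jh_j^2\le2d\big(N_j+Wu_j^{2/(d+2)}\big).$$
The shell uses at most $(1+2^{j+2}/h_j)^d\le5^du_j^{-d/(d+2)}$ labels. Each of them satisfies $\log\{1/\bar\alpha(Q_z)\}\le C4^j=CWu_j$. The shell thus contributes at most $CWu_j^{2/(d+2)}$ to the last sum in (6). The sum of $u_j^{2/(d+2)}$ over the occupied shells is bounded by a geometric series depending only on $d$.

Finally, take $p_z\propto e^{-\|z\|}$. The middle sum in (6) is then at most $Cn+\sum_j2^{j+1}N_j\le Cn+4W$. $\square$

The second lemma removes all local regularity conditions on $f_0$. Uniform integrability is also the route to KL approximation taken in [14].

**Lemma 2.** *Assume (B), and suppose that $E\psi(X)<\infty$ or $E\log(1+\|X\|)<\infty$. Then*
$$E\log^+\frac{f_0(X)}{f_{\Sigma,F_0}(X)}\to0\quad\text{as }\lambda_d(\Sigma)\to0.$$

**Proof.** The conclusion does not involve $\alpha$. The second case therefore reduces to the first by taking a Cauchy base measure.

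Since $\|f_{\Sigma,F_0}-f_0\|_1\to0$, the variables in question tend to zero in probability. It remains to prove that they are uniformly integrable for $\lambda_d(\Sigma)\le1$.

Let $H$ be the probability measure with density $(2\pi)^{-d/2}e^{-\psi}$. Tile $\mathbb R^d$ by the sets $\Sigma^{1/2}Q_z$, and let $\Delta_x$ be the tile containing $x$. Its volume is $|\Sigma|^{1/2}$ and its diameter is at most $\sqrt d$. Restricting the convolution to $\Delta_x$ gives the first bound below, and (3) with $b=2$ gives the second:
$$f_{\Sigma,F_0}(x)\ge c|\Sigma|^{-1/2}F_0(\Delta_x),\qquad H(\Delta_x)\ge c|\Sigma|^{1/2}e^{-2\psi(x)}.$$
Consequently,
$$\log^+\frac{f_0(X)}{f_{\Sigma,F_0}(X)}\le C+\log^+f_0(X)+2\psi(X)+\log^+\frac{H(\Delta_X)}{F_0(\Delta_X)}.$$
The last term exceeds $t>0$ only on tiles with $F_0(\Delta)<e^{-t}H(\Delta)$. These tiles have total probability at most $e^{-t}$. The other terms are integrable and do not depend on $\Sigma$. $\square$

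We also need a result of Daniels [4]. If $G_n$ is the empirical distribution function of $n$ independent uniform variables and $b\ge1$, then $G_n(u)\le bu$ for all $u$ with probability $1-1/b$. Applied to the variables $T(\|X_i\|)$, this gives
$$\Pr\big(\#\{i\le n:\|X_i\|>r\}\le bnT(r)\text{ for all }r\big)\ge1-1/b. \tag{7}$$

**Proof of Theorem 2.** Fix $\epsilon\in(0,1)$. By Lemma 2 and (A2), there is a positive definite $\Sigma_0$ in the support of $\mu$ such that $f_*=f_{\Sigma_0,F_0}$ satisfies $E\log^+(f_0/f_*)(X)<\epsilon$. Let $K_0$ be a compact neighborhood of $\Sigma_0$, and let $C_0$ be its constant in Lemma 1. A radius $R\ge1$ will be chosen afterwards.

The kernels $\phi_d(\cdot,\Sigma)$, $\Sigma\in K_0$, are uniformly bounded and uniformly Lipschitz. Also, $f_*$ is bounded away from zero on $\{\|x\|\le R\}$. Hence there are open neighborhoods $K\subset K_0$ of $\Sigma_0$ and $\mathcal P$ of $F_0$, the latter in the weak topology, such that
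$$f_{\Sigma,P}(x)\ge e^{-\epsilon}f_*(x)\qquad\text{for }\|x\|\le R,\ \Sigma\in K,\ P\in\mathcal P.$$

The set $\mathcal P$ contains a measure with finitely many atoms, say $J$. It then contains every $P$ whose first $J$ stick-breaking weights and atoms are close enough to those of this measure. Thus
$$\mathcal D_\alpha(\mathcal P)\ge c\prod_{j=1}^J\bar\alpha(O_j)>0, \tag{8}$$
where the constant $c$ and the balls $O_j$ do not depend on $\bar\alpha$.

Apply (5) with $I=\{i\le n:\|X_i\|>R\}$, and integrate over $\Sigma\in K$. This gives
$$\begin{aligned}-\log D_n\le{}&O(\log n)+\log\binom n{|I|}+n\epsilon+\sum_{i\le n}\log^+\frac{f_0}{f_*}(X_i)\\&+\sum_{i\in I}\log^+f_0(X_i)+V_n,\end{aligned} \tag{9}$$
where $V_n=\sup_{\Sigma\in K_0}\{-\log m(X_I\mid\Sigma)\}$. By the strong law and (B), for every sufficiently large $R$ the terms other than $V_n$ a.s. sum to at most $3n\epsilon$ for all large $n$.

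In case (a), choose $R$ so large that also $C_0E[1+\psi(X);\|X\|>R]<\epsilon$. Lemma 1(i) shows that a.s. $V_n\le n\epsilon$ for all large $n$.

In case (b), Lemma 1(ii) and (7) show that, with probability at least $1-\epsilon$,
$$V_n\le2C_0\sup_{r\ge R}r^2\#\{i\le n:\|X_i\|>r\}\le\frac{2C_0n}\epsilon\sup_{r\ge R}r^2T(r).$$
For large $R$ this is at most $n\epsilon$. Hence $\limsup_n\Pr(D_n<e^{-4n\epsilon})\le\epsilon$.

Since $\epsilon$ is arbitrary, both assertions follow. $\square$

## 4. Exact conditions for consistency of Dirichlet mixtures

The proofs of inconsistency show that $\Sigma$ becomes too large. Let $S_L=\{\Sigma:\lambda_d(\Sigma)\le L\}$. Projecting on a leading eigenvector of $\Sigma$ shows that $f=f_{\Sigma,P}$ satisfies
$$F(B(0,\rho))\le\rho/\sqrt{\lambda_d(\Sigma)}. \tag{10}$$
The set $\{F:F(B(0,\rho))>1/2\}$ is weakly open. Therefore, if $F_0(B(0,\rho))>1/2$, weak consistency in either sense implies that, in the same sense,
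$$\Pi(S_L\mid\mathbb X_n)\to1\qquad\text{for }L=4\rho^2. \tag{11}$$

We give two lemmas before the main theorem. The first shows that, for any base measure, a suitably spaced pair of remote observations strongly favors a larger $\Sigma$. The second measures the effect of a single remote observation.

**Lemma 3.** *Let $L>0$ and let $K\subset\{\lambda_1(\Sigma)>8L\}$ be compact. There are $c,C>0$ with the following property. For every $\xi$ of sufficiently large norm, there are a number $\ell\ge c\psi(\xi)$ and disjoint unit balls $B^+,B^-\subset B(0,\|\xi\|)$ such that*
$$\int_{B^+\times B^-}m(x_1,x_2\mid\Sigma)\,dx_1dx_2\le Ce^{-\ell-\ell/20}\qquad\text{for }\Sigma\in S_L, \tag{12}$$
$$\inf_{B^+\times B^-}m(x_1,x_2\mid\Sigma)\ge ce^{-\ell-\ell/40}\qquad\text{for }\Sigma\in K. \tag{13}$$
*The distance of the two balls from the origin tends to infinity with $\|\xi\|$.*

**Proof.** Put $s=2L$ and $w(y)=\{s\psi_s(y)/20\}^{1/2}$. If $\|\xi\|>1+w(0)$, then by continuity the segment from $0$ to $\xi$ contains a point $y$ with $\|\xi-y\|=1+w(y)$. Define
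$$\ell=\psi_s(y),\qquad w=w(y),\qquad y_\pm=y\pm w\xi/\|\xi\|,\qquad B^\pm=B(y_\pm,1).$$
Both balls lie in $B(0,\|\xi\|)$.

By (3) with $b=2$, we have $\psi_s(\xi)\le3\ell+2/s$. So $\ell\ge c\psi(\xi)$ and $w>1$ for large $\|\xi\|$, and the balls are disjoint. By (3) with $b=9/8$,
$$\psi_s(y_\pm)\ge\tfrac89\ell-4w^2/s\ge\tfrac23\ell. \tag{14}$$
In particular, $\|y_\pm\|\to\infty$ as $\|\xi\|\to\infty$. We shall use the identity
$$\|y_+-\theta\|^2+\|y_--\theta\|^2=2\|y-\theta\|^2+2w^2.$$

Let $\Sigma\in S_L$. Enclosing $B^\pm$ in a half-space shows that its $N(\theta,\Sigma)$ probability is at most
$$\exp\Big\{-\frac{(\|y_\pm-\theta\|-1)_+^2}{2L}\Big\}\le C\exp\Big\{-\frac{\|y_\pm-\theta\|^2}{2s}\Big\}.$$
For $n=2$, formula (4) has two terms. By (14), the term with two blocks contributes at most $Ce^{-4\ell/3}$ to the integral in (12). The term with one block contributes at most
$$Ce^{-w^2/s}\int e^{-\|y-\theta\|^2/s}d\bar\alpha(\theta)\le Ce^{-\ell/20-\ell}.$$
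This proves (12).

Now let $\Sigma\in K$ and $(x_1,x_2)\in B^+\times B^-$. Then $\lambda_1(\Sigma)>4s$ and
$$\|x_1-\theta\|^2+\|x_2-\theta\|^2\le4\|y-\theta\|^2+4w^2+4.$$
The term of (4) with one block gives $m(x_1,x_2\mid\Sigma)\ge c\exp\{-\psi_s(y)-w^2/(2s)\}$, which is (13). $\square$

**Lemma 4.** *Assume (B). Suppose that $\int e^{\kappa\|x\|^\beta}m(x;S_L)\,dx<\infty$ for some $\kappa,\beta>0$. Then there is a constant $C$ such that a.s., for all large $n$,*
$$m(\mathbb X_n;S_L)\le\exp(Cn-\kappa M_n^\beta).$$

**Proof.** Since $e^{\kappa M_n^\beta}\le\sum_ie^{\kappa\|X_i\|^\beta}$,
$$E\,\frac{e^{\kappa M_n^\beta}\,m(\mathbb X_n;S_L)}{\prod_if_0(X_i)}\le n\int e^{\kappa\|x\|^\beta}m(x;S_L)\,dx.$$
By Markov's inequality and the Borel–Cantelli lemma, the ratio is a.s. at most $n^3$ for all large $n$. By (B) and the strong law, also $\prod_if_0(X_i)\le e^{Cn}$ for all large $n$. $\square$

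We can now prove the main result.

**Theorem 3.** *Assume (A1) and (A2), and let $g:[0,\infty)\to[0,\infty)$ be nondecreasing. The following statements are equivalent.*

*(i) $\sup_x\psi(x)/\{1+g(\|x\|)\}<\infty$.*

*(ii) The posterior is a.s. $L_1$-consistent at every $f_0$ satisfying (B) and $Eg(\|X\|)<\infty$.*

*(iii) The posterior is weakly consistent in probability at every bounded, infinitely differentiable $f_0$ satisfying $Eg(\|X\|)<\infty$.*

**Proof.** Theorems 1 and 2(a) show that (i) implies (ii). Clearly (ii) implies (iii). We assume that (i) fails and construct a density that violates (iii).

Choose $L>0$ so small that $\mu\{\lambda_1(\Sigma)>8L\}>0$. Let $K$ be a compact subset of this event with $\mu(K)>0$, and put $\rho=\sqrt L/2$. Fix smooth densities $u_0$ and $u$ with compact supports in $B(0,\rho)$ and $B(0,1)$, respectively.

Points $\xi_1,\xi_2,\dots$ tending to infinity will be chosen inductively. Let $\ell_k$ and $B_k^\pm$ be given by Lemma 3 for $\xi_k$. We require that $B_k^\pm$ be disjoint from $B(0,\rho)$ and from all earlier balls. Let $u_k^\pm$ be the translates of $u$ to $B_k^\pm$. Define
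$$n_0=3,\qquad n_k=\big\lceil4n_{k-1}\{1+g(\|\xi_k\|)\}\big\rceil,\qquad f_0=p_0u_0+\sum_{k\ge1}\frac{u_k^++u_k^-}{n_k},$$
where $p_0=1-\sum_{k\ge1}2/n_k$.

Since $\sum_{j\ge k}2/n_j<3/n_k$ and $n_1\ge12$, we have $p_0>3/4$. The density $f_0$ is infinitely differentiable. It is bounded by $A=\max(\sup u_0,\sup u)$, which does not depend on the $\xi_k$. Moreover,
$$Eg(\|X\|)\le g(\rho)+\sum_k2g(\|\xi_k\|)/n_k<\infty.$$

Take $n=n_k$. Let $\mathcal E_k$ be the set of samples with exactly one point in $B_k^+$, exactly one in $B_k^-$, and all other points in $B(0,\rho)$ or in the balls of index less than $k$. Then
$$\Pr(\mathcal E_k)\ge\frac{n(n-1)}{n^2}\Big(1-\frac3n\Big)^{n-2}\to e^{-3}. \tag{15}$$

For $\mathbf x\in\mathcal E_k$, use (5) to separate the pair from the other points. Apply (13) to the pair and Lemma 1(i) to the others, and integrate over $K$. This gives
$$m(\mathbf x)\ge\exp(-C_kn-\ell_k-\ell_k/40),$$
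where $C_k$ depends on $\xi_1,\dots,\xi_{k-1}$ but not on $\xi_k$ or later points. On the other hand, exchangeability and (12) give
$$\int_{\mathcal E_k}m(\mathbf x;S_L)\,d\mathbf x\le Cn^2e^{-\ell_k-\ell_k/20}.$$
Combining the two bounds,
$$E\big[\Pi(S_L\mid\mathbb X_n);\mathcal E_k\big]\le A^n\int_{\mathcal E_k}\frac{m(\mathbf x;S_L)}{m(\mathbf x)}\,d\mathbf x\le\exp(C_k'n_k-\ell_k/40), \tag{16}$$
where $C_k'$ again depends only on the earlier choices.

Now $n_k\le5n_{k-1}\{1+g(\|\xi_k\|)\}$ and $\ell_k\ge c\psi(\xi_k)$. Since (i) fails and $\psi$ is locally bounded, there are points $\xi_k$ of arbitrarily large norm for which the right side of (16) is at most $1/k$. Choose such a point. This completes the induction.

By (15) and (16), $\Pi(S_L\mid\mathbb X_{n_k})$ does not tend to one in probability. Since $F_0(B(0,\rho))>1/2$, (11) shows that (iii) fails. $\square$

**Remark 2.** Since $\psi(x)\le C(1+\|x\|^2)$ for every base measure, Theorem 3 contains the main theorem of Wu and Ghosal [19]. Their Conditions (B1), (B3) and (B5)–(B7), and their bound on $\Sigma$, are not needed. The theorem also reaches densities outside the KL support. For example, with a Student base measure having three degrees of freedom, the posterior is a.s. $L_1$-consistent at the Cauchy density. Yet that density has infinite KL divergence from $\Pi$-almost every $f$.

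**Remark 3.** The function $\psi$ is always unbounded. Taking $g=0$ shows that no prior satisfying (A1) and (A2) is consistent at all bounded smooth densities, even weakly.

**Remark 4.** Condition (B) cannot be dropped from (ii) for general $\mu$. Let $\bar\alpha$ be normal, and let $\Sigma=\sigma^2I_d$ with $\sigma$ uniform on $(0,1)$. Let $f_0$ be the mixture, with weights $2^{-k}$, of the uniform densities on the balls $B(0,r_k)$, where $r_k<1/2$.

For $n=4^k$, with probability tending to one, three observations fall in $B(0,r_k)$. In (4), put these three in one block and the others in singletons, and restrict $\sigma$ to $[r_k,2r_k]$. This gives $m(\mathbb X_n)\ge c_nr_k^{1-2d}$, where $c_n>0$ does not depend on the radii. The values $\sigma>n^{-2}$ contribute at most $n^{2dn}$ to $m(\mathbb X_n)$. Hence, if $r_k$ decreases fast enough, the posterior concentrates on $\sigma\le n^{-2}$.

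Given the $n$ latent locations, $P$ puts mean mass at least $n/(a+n)$ on them. So $f$ concentrates on $n$ balls of radius $n^{-3/2}$, whose total volume tends to zero. The posterior is therefore not $L_1$-consistent at this compactly supported density.

Theorem 3 concerns classes of densities defined by a moment. For the specification most often used in practice, we can decide consistency at each individual density satisfying (B). Consider the condition

- **(A3)** $\mu\{\lambda_1(\Sigma)>L\}>0$ for every $L>0$.

Every inverse Wishart distribution satisfies (A2) and (A3).

**Theorem 4.** *Let $\bar\alpha$ be a nondegenerate normal distribution, and assume (A2), (A3) and (B).*

*(a) The posterior is $L_1$-consistent in probability at $f_0$ if and only if $t^2T(t)\to0$ as $t\to\infty$.*

*(b) It is a.s. $L_1$-consistent at $f_0$ if and only if $E\|X\|^2<\infty$.*

*Both statements also hold for weak consistency.*

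**Proof.** Sufficiency follows from Theorems 1 and 2 and does not use (A3). For necessity, choose $\rho$ with $F_0(B(0,\rho))>1/2$ and put $L=4\rho^2$. We show that (11) fails.

The hypothesis of Lemma 4 holds with $\beta=2$ and some $\kappa>0$. By (A3), there is a compact $K\subset\{\lambda_1(\Sigma)>2/\kappa\}$ with $\mu(K)>0$. Restricting $\theta$ to the unit ball gives $m(x\mid\Sigma)\ge ce^{-\kappa\|x\|^2/2}$ for $\Sigma\in K$.

Let $W_n$ be the value of $W$ at the sample with its observation of largest norm removed. Separate that observation by (5), and apply Lemma 1(ii) to the rest. We obtain
$$m(\mathbb X_n)\ge\exp\{-C(n+W_n)-\kappa M_n^2/2\}.$$
By Lemma 4, a.s. for all large $n$,
$$\Pi(S_L\mid\mathbb X_n)\le\exp\{C(n+W_n)-\kappa M_n^2/2\}.$$
So there is a constant $A\ge1$ such that a.s., for all large $n$,
$$M_n^2\ge A(n+W_n)\quad\text{implies}\quad\Pi(S_L\mid\mathbb X_n)\le e^{-n}. \tag{17}$$

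(a) Suppose that $\limsup t^2T(t)>0$. Then there are $c>0$ and $t_k\to\infty$ such that
$$t_k^2T(t_k)\ge c,\qquad\sup_{r\le t_k}r^2T(r)\le t_k^2T(t_k)/c.$$
This is immediate if $r^2T(r)$ is bounded. Otherwise, let $t_k$ maximize this continuous function on $[0,k]$.

Put $\delta=\min\{1/4,c/(5A)\}$ and $n=\lfloor\delta/T(t_k)\rfloor$, which tends to infinity with $k$. For each $i\le n$, consider the event that:

- $\|X_i\|>t_k$;
- all other observations have norm at most $t_k$;
- for every $r$, at most $4nT(r)$ of the other observations have norm greater than $r$.

By independence and (7), this event has probability at least $T(t_k)(1-\delta-1/4)\ge T(t_k)/2$. The $n$ events are disjoint, so their union has probability at least $\delta/2-o(1)$. On this union,
$$n+W_n\le n+4n\sup_{r\le t_k}r^2T(r)\le5\delta t_k^2/c\le M_n^2/A.$$
By (17), convergence in probability fails in (11).

(b) Suppose that $E\|X\|^2=\infty$. Apply Lemma 6 of the Appendix to $Y_i=1+\|X_i\|^2$. A.s., for infinitely many $n$,
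$$1+\|X_n\|^2>2A\sum_{i<n}(1+\|X_i\|^2).$$
For every large such $n$, we have $M_n=\|X_n\|$ and $M_n^2\ge A(n+W_n)$. By (17), $\liminf_n\Pi(S_L\mid\mathbb X_n)=0$ a.s. $\square$

**Remark 5.** The two notions of consistency thus differ for the standard prior. At a bounded density with $T(t)\sim1/(t^2\log t)$, the posterior is $L_1$-consistent in probability. Yet almost every sequence of observations has a subsequence of sample sizes along which the posterior leaves a fixed weak neighborhood of $f_0$.

We finish with two examples. The first applies to the multivariate Student density with $p$ degrees of freedom. It shows that, below the critical index, the failure is complete.

**Corollary 1.** *Let $\mu$ be inverse Wishart. Let $\bar\alpha$ have a density proportional to $e^{-\|\theta\|^\gamma}$ with $\gamma>0$, or be nondegenerate normal, in which case put $\gamma=2$. Let $\beta=\min(\gamma,2)$. Suppose that (B) holds and that $ct^{-p}\le T(t)\le Ct^{-p}$ for some $p>0$ and all large $t$.*

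*(a) If $p>\beta$, the posterior is a.s. $L_1$-consistent.*

*(b) If $p<\beta$, then $\Pi(\|f-f_0\|_1>2-\epsilon\mid\mathbb X_n)\to1$ a.s. for every $\epsilon>0$.*

*(c) If $\bar\alpha$ is normal and $p=2$, the posterior is not weakly consistent in probability.*

**Proof.** Parts (a) and (c) follow from Theorems 3 and 4.

For (b), fix $L$. The hypothesis of Lemma 4 holds with the exponent $\beta$ and a small $\kappa$. For $t\ge2$, the form of the inverse Wishart density gives $\mu\{t^2\le\lambda_1(\Sigma)\le\lambda_d(\Sigma)\le2t^2\}\ge t^{-C}$. Take $t=2+M_n$. In (4), keep the partition with one block and restrict $\theta$ to the unit ball. This gives $m(\mathbb X_n)\ge(2+M_n)^{-Cn}$. Hence a.s., for all large $n$,
$$\Pi(S_L\mid\mathbb X_n)\le\exp\{Cn\log(2+M_n)-\kappa M_n^\beta\}.$$

Choose $q\in(p,\beta)$. The probabilities $\Pr(M_n^q<n)\le\exp(-cn^{1-p/q})$ are summable, so a.s. $n\le M_n^q$ for all large $n$. Thus $\Pi(S_L\mid\mathbb X_n)\to0$ a.s. for every $L$. By (10), for $\Sigma\notin S_L$,
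$$\|f-f_0\|_1\ge2\{F_0(B(0,\rho))-\rho/\sqrt L\}.$$
Take first $\rho$ and then $L$ large. $\square$

The second example shows that the normal base measure can be kept, provided that its scale is estimated.

**Corollary 2.** *Assume (A2). Let $\bar\alpha=N(0,\tau^2I_d)$, where $\tau$ is independent of $\Sigma$ and has a prior that gives $[t,2t]$ mass at least $t^{-C}$ for all large $t$. An inverse gamma prior on $\tau^2$ has this property. If $f_0$ satisfies (B) and $E\|X\|^p<\infty$ for some $p>0$, then the posterior is a.s. $L_1$-consistent at $f_0$.*

**Proof.** By Remark 1, it suffices to verify (2). We follow the proof of Theorem 2 with $\tau$ restricted to $[n^{1/p},2n^{1/p}]$. The prior mass of this interval is at least $n^{-C}$ for large $n$, and so is the lower bound (8). Hence (9) holds, with the supremum in $V_n$ taken also over these $\tau$.

A.s., $M_n\le n^{1/p}$ for all large $n$. Every cube $Q_z$ containing an observation then has $\bar\alpha(Q_z)\ge n^{-C}$. Counting separately inside and outside the radius $n^{1/(2d)}$, the number of such cubes is a.s. at most
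$$Cn^{1/2}+n^{-p/(2d)}\sum_{i\le n}\|X_i\|^p=o(n/\log n).$$
Apply (6), labeling each observation by its own cube and taking $p_z\propto(1+\|z\|)^{-d-1}$. We obtain
$$V_n\le C\sum_{i\in I}\log(2+\|X_i\|)+o(n),$$
where $C$ does not depend on $R$. For large $R$, the strong law shows that a.s. $V_n\le n\epsilon$ for all large $n$. $\square$

## Appendix

The tests used in Theorem 1 are based on the sets introduced by Yatracos [20]; see also Devroye and Lugosi [6]. We use two standard facts [5, Chapters 12 and 13].

- The sets $\{h>0\}$, with $h$ ranging over a vector space of dimension $D$, pick out at most $(n+1)^D$ subsets of any $n$ points.
- If a countable class $\mathcal A$ picks out at most $s_n$ subsets of any $n$ points, then the empirical measure $\hat F_n$ satisfies the Vapnik–Chervonenkis inequality
$$\Pr\Big(\sup_{A\in\mathcal A}|\hat F_n(A)-F_0(A)|>\eta\Big)\le8s_ne^{-n\eta^2/32}.$$

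**Lemma 5.** *Let $f_0$ be any density and let $\eta>0$. There are $\delta>0$ and tests $\varphi_n\in\{0,1\}$ such that, for all large $n$,*
$$E\varphi_n\le8e^{-n\eta^2/64},\qquad\int(1-\varphi_n)\,dF^n\le e^{-2n\eta^2}.$$
*The second bound holds for every countable mixture $f$ of normal densities such that $\|f-f_0\|_1>16\eta$ and the weights satisfy $\sum_{j>k_n}w_j\le\eta$, where $k_n=\lfloor\delta n/\log(n+1)\rfloor$.*

**Proof.** The standard normal density is within $L_1$-distance $\eta$ of a linear combination of $r$ indicators of balls, for some $r=r(\eta,d)$. By an affine change of variables, every normal density is within $\eta$ of a combination of $r$ indicators of ellipsoids. Each $f$ in the statement is therefore within $3\eta$ of a function
$$h=\sum_{l=1}^Nc_l1_{E_l},\qquad N=rk_n,$$
where the coefficients $c_l$ and the parameters of the open ellipsoids $E_l$ are rational. Let $\mathcal A_n$ be the countable class of all sets $\{h>f_0\}$ obtained from such functions.

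Let $D=(d+1)(d+2)/2$ be the dimension of the space of polynomials of degree at most two. On $n$ given points, the $N$ ellipsoids have at most $(n+1)^{DN}$ membership patterns. For each pattern, the restrictions of $h-f_0$ to these points lie in a vector space of dimension at most $N+1$. Hence $\mathcal A_n$ picks out at most $(n+1)^{(D+2)N}$ subsets. For $\delta=\eta^2/\{64r(D+2)\}$, this number is at most $e^{n\eta^2/64}$.

Let $\varphi_n$ be the indicator of the event $\sup_{A\in\mathcal A_n}|\hat F_n(A)-F_0(A)|>\eta$. The Vapnik–Chervonenkis inequality gives the first bound.

For $f$ and $h$ as above, the set $A=\{h>f_0\}$ satisfies
$$F(A)-F_0(A)\ge\int(h-f_0)_+-3\eta\ge\tfrac12\|f-f_0\|_1-6\eta>2\eta.$$
So $\varphi_n=0$ implies $\hat F_n(A)\le F(A)-\eta$. Hoeffding's inequality gives the second bound. $\square$

The last lemma is due to Kesten [10]. We include a proof for completeness.

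**Lemma 6.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d., with $Y\ge1$ and $EY=\infty$. For every $A\ge1$, a.s. $Y_n>A(Y_1+\dots+Y_{n-1})$ for infinitely many $n$.*

**Proof.** Put $Z_n=Y_1+\dots+Y_n$, with $Z_0=0$, and define
$$G(t)=\Pr(Y>t),\qquad b(t)=E\min(Y,t),\qquad U_N=\sum_{n=0}^NG(AZ_n).$$
Markov's inequality gives $\Pr(Z_n\ge t)\le nb(t)/t$. Hence $\sum_{n\ge0}\Pr(Z_n<t)\ge t/\{4b(t)\}$. Taking $t=Y/A$ yields $EU_\infty\ge E\{Y/b(Y)\}/(4A)$.

Since $t/b(t)$ is nondecreasing and $b(t)\to\infty$, for every fixed $u$ we have
$$E[Y/b(Y);Y>u]\ge\{b(t)-u\}/b(t)\to1\qquad\text{as }t\to\infty.$$
Thus $Y/b(Y)$ is not integrable, and $EU_\infty=\infty$.

For $n\le k$, we have $G(AZ_k)\le G(A(Z_k-Z_n))$. By independence, $EU_N^2\le2(EU_N)^2$. The Paley–Zygmund inequality then gives $\Pr(U_\infty=\infty)\ge1/8$. By Lévy's conditional Borel–Cantelli lemma, the event in the statement has positive probability. It is invariant under finite permutations, so it has probability one by the Hewitt–Savage law. $\square$
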